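# On Class Invariance without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a logic separates two compact classes of models depends only on whether it distinguishes their members in pairs. In this paper, we prove a result of this kind for the classes defined by the modal μ-calculus, where compactness fails. We show that if two μ-calculus formulas are separated, over all Kripke models, by an infinitary modal formula of any size, then they are separated by a formula of the continuous μ-calculus. They are inseparable exactly when they have models that the continuous μ-calculus cannot distinguish, and exactly when they have α-bisimilar models for every $\alpha<\omega^2$. In particular, the continuous μ-calculus is the common fragment of the μ-calculus and infinitary modal logic. As an application, two regular languages of infinite binary trees are separated by a Borel set iff they are separated in weak monadic second-order logic. The proofs are not effective.

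## 1 Introduction

A formula *separates* two classes of models if it holds throughout one and fails throughout the other. Wang and Dechesne [23] study expressive power as the ability to separate classes. They show that two $L$-compact classes are inseparable in a logic $L$ exactly when they contain a pair of $L$-equivalent models. They leave open what can be said for logics such as the modal μ-calculus $L_\mu$, which are not compact.

Their paper also points to an obstacle. Infinitary modal logic $ML_\infty$ distinguishes any two non-bisimilar models. Yet it cannot separate the well-founded models from the others, although both classes are defined in $L_\mu$. So which pairs of $L_\mu$-definable classes can be separated by infinitary means?

We show that a finitary language already provides all the separators. It is the *continuous μ-calculus* $L_\mu^c$, in which least fixpoints recur only through diamonds. Over all Kripke models, with no bound on branching, we prove that:

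* two $L_\mu$-definable classes are separable in $ML_\infty$ iff they are separable in $L_\mu^c$;
* they are inseparable iff they contain a pair of $L_\mu^c$-equivalent models, just as if they were compact.

The proof uses an auxiliary language of *facts* with two readings. In the first, a fact denotes a class obtained from the given formulas by transfinite approximation. In the second, a tree *supports* a fact if, all along the tree, the fact stays consistent with the supported facts of lower level. A better-quasi-order argument shows that only finitely many inconsistencies matter, so support is definable in $L_\mu^c$. A model construction then shows that facts supported together are satisfiable together. This takes the place of compactness.

Section 2 fixes the notions we need, and Section 3 proves the separation theorem. Section 4 derives that Borel separability and weak monadic separability coincide for regular languages of infinite binary trees.

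**Related work.** Continuity in the μ-calculus was characterized by Fontaine [6]. Carreiro, Facchini, Venema and Zanasi [2] showed that $L_\mu^c$ is the bisimulation-invariant part of weak monadic second-order logic (WMSO). Definability and separability of μ-formulas in *finitary* modal logic are treated in [17, 12].

On binary trees, disjoint regular languages need not be Borel separable [9]. The question whether Borel regular languages are WMSO-definable goes back to Skurczyński [20]. The published positive answers known to us concern restricted cases, such as deterministic languages [16], Büchi languages [19] and $\mathbf\Pi^0_2$ languages [3]. Our application concerns arbitrary pairs of regular languages, and the given separator need not be regular. The threshold $\omega^2$ also occurs in a dichotomy for ranks of well-founded sets [15].

Several tools are adapted from elsewhere. The equivalences of Section 2.3 are a transfinite variant of nested simulation [8]. Well-quasi-orders are used to obtain regular separators of word languages in [4]. Our order on terms is a simple relative of tree embedding with a gap condition [14]. Section 4 uses Vaught's category transform [21].

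## 2 Preliminaries

### 2.1 Languages and Class Relations

We fix finitely many proposition letters. A *model* is a pointed Kripke model of any cardinality, with one accessibility relation. Its *colour* $\mathrm{col}(M)$ is the set of letters true at its point.

Following [23], we write $\mathcal C_1\asymp_L\mathcal C_2$ if no formula of $L$ separates the classes $\mathcal C_1$ and $\mathcal C_2$. For a relation $\sim$ on models, $\mathcal C_1\,(\sim)_E\,\mathcal C_2$ means that $M\sim N$ for some $M\in\mathcal C_1$ and $N\in\mathcal C_2$. We write $\equiv_L$ for $L$-equivalence.

Let $\sim_\alpha$ be α-bisimilarity. Thus $\sim_0$ is equality of colour, and $M\sim_{\alpha+1}N$ means that the colours agree and the successors match up to $\sim_\alpha$. At limits we take intersections. Every formula of $ML_\infty$ is invariant under some $\sim_\alpha$ (cf. [7]).

The formulas *continuous in* a set $V$ of variables are generated from the variables in $V$ and the formulas without them. The permitted operations are $\vee,\wedge,\Diamond$, and $\mu y.\varphi$ with $\varphi$ continuous in $V\cup\{y\}$. The fragment $L_\mu^c$ admits $\mu x.\varphi$ only if $\varphi$ is continuous in $x$, and $\nu x.\varphi$ only under the dual condition [2]. It is closed under negation, by duality.

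**Proposition 1.**

1. *Every formula of $L_\mu^c$ is equivalent to a formula of $ML_\infty$, and is invariant under $\sim_\alpha$ for some $\alpha<\omega^2$.*
2. *Let $x_i=\chi_i\wedge\Box\bigvee_{j\in J_i}x_j$ be a finite system with closed $\chi_i\in L_\mu^c$. Each component of its greatest solution is definable in $L_\mu^c$.*

*Proof.* (1) A closed formula $\mu x.\varphi$ is built from smaller closed formulas by $\vee,\wedge,\Diamond$ and least fixpoints. It is therefore the disjunction of its finite unfoldings. If the smaller formulas are $\sim_\alpha$-invariant, this disjunction is $\sim_{\alpha+\omega}$-invariant. The other cases are dual or immediate.

(2) Eliminate the variables one at a time by Bekić's principle. They occur only under $\wedge,\vee,\Box$ and $\nu$. ∎

All our languages are invariant under unravelling, so we work with trees and identify a node with its subtree. We write $\mathbf T$ for the class of all trees, $\mathrm{ch}(M)$ for the children of the root of $M$, and $\mathrm{ch}(Y)=\bigcup_{M\in Y}\mathrm{ch}(M)$.

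For a set $Y$ of trees, $a[Y]$ is the tree with root colour $a$ and children $Y$. We put $M+Y=\mathrm{col}(M)[\mathrm{ch}(M)\cup Y]$. The *sum* of a nonempty set $Y$ of trees of colour $a$ is $a[\mathrm{ch}(Y)]$.

### 2.2 Automata and Signatures

An *automaton* has a finite set $Q$ of states, priorities $\Omega:Q\to\{1,\dots,m\}$, and transitions $d=(q,a,B)$. Here $q\in Q$ is the *source*, $a$ is a colour, and $B\subseteq Q$. A relation between two sets is *full* if every element of either set occurs in it.

At position $(x,q)$ of the acceptance game, Eve chooses a transition $(q,\mathrm{col}(x),B)$ and a full relation $R\subseteq\mathrm{ch}(x)\times B$. Adam chooses the next position from $R$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even.

Order tuples of ordinals $\sigma=(\sigma_m,\dots,\sigma_1)$ lexicographically, and put $\sigma|k=(\sigma_m,\dots,\sigma_k)$. Write $\sigma\rhd_k\sigma'$ if $\sigma|k\ge\sigma'|k$, with strict inequality when $k$ is even. Note that $\sigma\rhd_k\sigma'\rhd_l\sigma''$ implies $\sigma\rhd_{\max(k,l)}\sigma''$.

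We use two standard results.

**Theorem 2.**

1. [10] *Every formula of $L_\mu$ defines the trees accepted from some state of some automaton.*
2. [5, 22] *Consider a parity game with priorities $1,\dots,m$, in which Eve offers sets of positions and Adam picks a member. Eve has a positional strategy that wins wherever Adam does not win. Adam's winning positions $v$ can be given tuples $\mathrm{sig}(v)$ such that, if $v$ has priority $k$, every set Eve can offer at $v$ contains a position $v'$ won by Adam with $\mathrm{sig}(v)\rhd_k\mathrm{sig}(v')$.*

### 2.3 Patterns

We replace $\sim_\alpha$ by equivalences that look to every finite depth at each level.

**Definition 3.** An *α-pattern* is a finite tree labelled by $\approx_\alpha$-classes. A tree $M$ *realizes* $\tau[p_1,\dots,p_n]$ if $M\in\tau$ and each $p_i$ is realized by a child of $M$. Let $\mathrm{Pat}_\alpha(Y)$ be the set of α-patterns realized by members of $Y$. By recursion on α, put $M\approx_\alpha N$ iff
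$$\mathrm{col}(M)=\mathrm{col}(N)\quad\text{and}\quad\mathrm{Pat}_\beta(\mathrm{ch}\,M)=\mathrm{Pat}_\beta(\mathrm{ch}\,N)\ \text{ for all }\beta<\alpha .$$
We write $[M]_\alpha$ for the class of $M$, and $[X]_\alpha$ for the union of the classes that meet $X$. A class $X$ is *α-invariant* if $X=[X]_\alpha$.

For each α there are only set-many $\approx_\alpha$-classes.

**Lemma 4.**

1. *If $\beta\le\alpha$, then $\approx_\alpha$ refines $\approx_\beta$, and $\mathrm{Pat}_\alpha(Y)\subseteq\mathrm{Pat}_\alpha(Z)$ implies $\mathrm{Pat}_\beta(Y)\subseteq\mathrm{Pat}_\beta(Z)$.*
2. *If $M\approx_\alpha N$, then $M$ and $N$ realize the same β-patterns for $\beta<\alpha$.*
3. *Suppose the sets $Y,Z$ meet the same $\approx_\alpha$-classes, and $M\approx_\alpha N$. Then $a[Y]\approx_\alpha a[Z]$ and $M+Y\approx_\alpha N+Z$. The sums of $Y$ and $Z$, if defined, are $\approx_\alpha$-equivalent.*
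4. *$\approx_\alpha$ refines $\sim_\alpha$.*

*Proof.* Items (1) and (2) follow directly from the definition, and (3) follows from the definition and (2). For (4) use induction, with one-node patterns at successor steps. ∎

**Lemma 5 (Gluing).** *Let $G$ be a Kripke model, and let $G_c$ be its unravelling at the world $c$. Suppose trees $N_c$ satisfy $N_c\approx_\alpha\mathrm{col}(c)[\{N_{c'}:c\to c'\}]$ for all $c$. Then $G_c\approx_\alpha N_c$ for all $c$.*

*Proof.* We use induction on α. Let $\beta<\alpha$, so that $G_c\approx_\beta N_c$ for all $c$. By hypothesis, a β-pattern is realized by a child of $N_c$ iff it is realized by some $N_{c'}$ with $c\to c'$. An induction on patterns now shows that $G_c$ and $N_c$ realize the same β-patterns, for all $c$. Applying the hypothesis once more gives $\mathrm{Pat}_\beta(\mathrm{ch}\,G_c)=\mathrm{Pat}_\beta(\mathrm{ch}\,N_c)$. ∎

## 3 Class Invariance for Fixpoint Formulas

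In this section we prove the following theorem.

**Theorem 6 (Separation theorem).** *Let $\mathcal C_1$ and $\mathcal C_2$ be the classes of all models of two formulas of $L_\mu$. The following are equivalent:*

1. $\mathcal C_1\asymp_{L_\mu^c}\mathcal C_2$.
2. $\mathcal C_1\asymp_{ML_\infty}\mathcal C_2$.
3. $\mathcal C_1\,(\sim_\alpha)_E\,\mathcal C_2$ *for every ordinal* α.
4. $\mathcal C_1\,(\sim_\alpha)_E\,\mathcal C_2$ *for every* $\alpha<\omega^2$.
5. $\mathcal C_1\,(\equiv_{L_\mu^c})_E\,\mathcal C_2$.

The work lies in the implication from (1) to (3). Fix an automaton that accepts $\mathcal C_1$ from $q_1$ and $\mathcal C_2$ from $q_2$, and fix an ordinal $\kappa\ge1$. Let λ be an uncountable cardinal greater than both κ and the number of $\approx_{\kappa+1}$-classes.

### 3.1 Terms and Facts

We first let the automaton run on $\approx_\kappa$-classes. At position $(\tau,q)$ of the *type game*, Eve chooses $M\in\tau$, a transition $(q,\mathrm{col}(M),B)$ and a full relation $R\subseteq\mathrm{ch}(M)\times B$. Adam chooses $(M',q')\in R$, and play continues from $([M']_\kappa,q')$. The winning condition is as before.

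**Lemma 7.** *If Eve wins the type game at $(\tau,q)$, then τ contains a tree accepted from $q$.*

*Proof.* Her positional strategy turns her winning positions into a Kripke model $G$, whose edges are Adam's possible replies. For $c=(\tau,q)$, the same strategy shows that $G_c$ is accepted from $q$. Let $N_c\in\tau$ be the tree she chooses at $c$. Its children meet the same $\approx_\kappa$-classes as $\{N_{c'}:c\to c'\}$. So $G_c\approx_\kappa N_c$ by Lemmas 4(3) and 5. ∎

Write $\mathrm{sig}(M,q)$ for the signature of $([M]_\kappa,q)$. It is defined exactly when Adam wins there. Let $W$ be a set of $m$-tuples of ordinals containing all signatures.

For $\sigma\in W$ and $1\le k\le m$, let $\Theta(q,k,\sigma)$ consist of the trees $M$ for which $\mathrm{sig}(M,q)$ is undefined or $\sigma\rhd_k\mathrm{sig}(M,q)$ fails. This class is κ-invariant.

For a transition $d=(q,a,B)$ put $k_d=\max(k,\Omega(q))$. Let $X(d,k,\sigma)$ consist of the trees $M$ of colour $a$ for which
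$$\{(M',q')\in\mathrm{ch}(M)\times B:\ M'\in\Theta(q',k_d,\sigma)\}$$
is full. Then
$$X(d,k,\sigma)\subseteq\Theta(q,k,\sigma).\tag{1}$$
Indeed, suppose $M\in X(d,k,\sigma)$ and $\sigma\rhd_k\mathrm{sig}(M,q)$. Eve can play the relation above. By Theorem 2(2) it contains a pair with $\sigma\rhd_{k_d}\mathrm{sig}(M',q')$, contrary to its definition.

**Definition 8.** *Terms* $t$, their ordinals $\ell(t)$, and *facts* are generated as follows.

* An *atomic term* is a triple $(d,k,S)$, where $d$ is a transition, $1\le k\le m$, and $S$ is an initial segment of $W$. It has $\ell=\kappa+1$.
* A *fact* is a pair $(\gamma,t)$ with $1\le\gamma\le\min(\ell(t),\kappa+1)$. Its *level* is γ.
* A *compound term* is a tuple $(\alpha,\eta,\Gamma,\Delta)$ with $1\le\alpha\le\kappa+2$ and $\eta<\lambda$. Here Γ is a finite list of terms $s$ with $\ell(s)\ge\alpha$, and Δ is a finite list of facts of level below α. Its ordinal ℓ is the minimum of α and the levels in Δ.

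For compound $t$, we write $t^\xi$ for the result of replacing its second component by ξ.

For $d=(q,a,B)$ we put $(d,k,S)\to(d',k_d,S)$ whenever the source of $d'$ is in $B$. For compound $t$ we put $t\to t'$ if $t'$ results from replacing every term $s$ listed in Γ or Δ by some $s'$ with $s\to s'$.

A *$t$-labelling* of a tree assigns terms $\rho(x)$ to its nodes, with $t$ at the root and $\rho(x)\to\rho(y)$ whenever $y$ is a child of $x$.

The relation → preserves ℓ and the size of a term. Only finitely many terms are reachable from any given one.

**Definition 9.** Each term $t$ denotes a nonempty family $\mathcal X(t)$ of classes. For $1\le\alpha\le\kappa+1$, let $K_\alpha(t)$ be the class of trees that have a $t$-labelling ρ with
$$x\in[X]_\beta\qquad\text{for all nodes }x,\ \text{all }X\in\mathcal X(\rho(x))\text{ and all }\beta<\alpha .$$
For a finite set or list Δ of facts, put $[\![\Delta]\!]=\bigcap_{(\gamma,s)\in\Delta}K_\gamma(s)$, with $[\![\emptyset]\!]=\mathbf T$. The families are defined by recursion on size, and then on η:

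* $\mathcal X(d,k,S)=\{\mathbf T\}\cup\{X(d,k,\sigma):\sigma\in S\}$.
* For $t=(\alpha,\eta,\Gamma,\Delta)$, the family $\mathcal X(t)$ consists of all classes $X_0\cap[\![\Delta]\!]\cap Y$. Here $X_0$ is $\mathbf T$ or belongs to $\mathcal X(s)$ for some $s$ in Γ. The class $Y$ is $\mathbf T$ or $K_\beta(t^\xi)$ with $1\le\beta<\alpha$ and $\xi<\eta$.

Thus $(\alpha,0,\emptyset,\Delta)$ is just the conjunction of Δ. The list Γ collects requirements that are to be approximated separately. Increasing η shrinks the classes $K_\beta(t)$ until each requirement is dense in them.

By definition, $M\in K_\alpha(t)$ iff the displayed condition holds at the root and every child lies in some $K_\alpha(t')$ with $t\to t'$.

**Lemma 10.** *Let $t$ be a term and $X\in\mathcal X(t)$.*

1. *$X$ is closed under sums. There are classes $X_{t'}\in\mathcal X(t')$, for $t\to t'$, such that $M+Y\in X$ whenever $M\in X$ and $Y\subseteq\bigcup_{t'}X_{t'}$.*
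2. *$K_\alpha(t)$ is closed under sums. Moreover, $M+Y\in K_\alpha(t)$ whenever $M\in K_\alpha(t)$ and $Y\subseteq\bigcup_{t\to t'}K_\alpha(t')$.*
3. *$\mathrm{Pat}_\beta(K_\alpha(t))\subseteq\mathrm{Pat}_\beta(X)$ for all $\beta<\alpha$.*

*Proof.* See Appendix A. ∎

**Definition 11.** A *description* is a triple $D=(a,\Delta_0,\mathcal D)$, where $a$ is a colour, $\Delta_0$ is a finite set of facts, and $\mathcal D$ is a finite set of finite sets of facts. We put
$$[\![D]\!]=\Big\{M\in[\![\Delta_0]\!]:\ \mathrm{col}(M)=a,\ \ \mathrm{ch}(M)\subseteq\bigcup_{\Delta\in\mathcal D}[\![\Delta]\!]\Big\}.$$
The *level* of $D$ is the largest level of a fact in $\Delta_0\cup\bigcup\mathcal D$. The descriptions without facts, $(a,\emptyset,\{\emptyset\})$ and $(a,\emptyset,\emptyset)$, have levels 0 and 1 respectively.

**Lemma 12.** *$K_\alpha(t)$ is α-invariant. If $D$ has level δ, then $[\![D]\!]$ is δ-invariant.*

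*Proof.* See Appendix B. ∎

### 3.2 Support

We now give facts their second reading.

**Definition 13.** By recursion on α, a tree *supports* the fact $(\alpha,t)$ if it has a $t$-labelling ρ such that
$$X\cap[\![D]\!]\ne\emptyset$$
for all nodes $x$, all $X\in\mathcal X(\rho(x))$, and all descriptions $D$ of level below α that $x$ supports.

A tree supports a set of facts if it supports each member. It supports $(a,\Delta_0,\mathcal D)$ if it has colour $a$, it supports $\Delta_0$, and each of its children supports some member of $\mathcal D$.

If ρ witnesses support of $(\alpha,t)$, then every node $x$ supports $(\alpha,\rho(x))$. Note also that supporting $(1,t)$ is the same as belonging to $K_1(t)$.

**Lemma 14.** *There is a well-quasi-order ≤ on descriptions such that, if $D\le D'$, every tree supporting $D'$ supports $D$.*

*Proof.* See Appendix C. ∎

**Lemma 15.** *For every fact there is a formula of $L_\mu^c$ that holds in exactly the trees supporting it.*

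*Proof.* We use induction on the level α of the fact $(\alpha,t)$. Say that a term $u$ *excludes* a description $D$ of level below α if $[\![D]\!]$ is disjoint from some member of $\mathcal X(u)$.

By Lemma 14, there are finitely many descriptions excluded by $u$ such that every description excluded by $u$ lies above one of them. By induction, support of each of these is definable in $L_\mu^c$. Hence some $\chi_u\in L_\mu^c$ says that a tree supports no description excluded by $u$.

Consider the finite system
$$x_u=\chi_u\wedge\Box\bigvee_{u\to u'}x_{u'}\qquad(u\text{ reachable from }t).$$
The $t$-component of its greatest solution expresses support of $(\alpha,t)$. Proposition 1(2) applies. ∎

### 3.3 From Support to Satisfiability

The next lemma is our substitute for compactness.

**Lemma 16.** *Let a tree $x$ support a finite set $F$ of facts. Then $[\![F]\!]\ne\emptyset$. If $x$ also supports a description $D$ of level δ, and $F$ contains a fact of level greater than $\delta+1$, then $[\![F]\!]\cap[\![D]\!]\ne\emptyset$.*

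*Proof.* If all facts in $F$ have level 1, then $x\in[\![F]\!]$ and the second assertion is vacuous. So let $\alpha\ge2$ be the largest level in $F$. If no $D$ is given, take $(\mathrm{col}(x),\emptyset,\{\emptyset\})$.

Let Γ list the terms of the facts of level α in $F$. Let Δ list the facts of level $\alpha-1$ in $F$, and be empty if α is a limit. Move all other facts of $F$ into the second component of $D$. Its new level δ still satisfies $\delta+1<\alpha$.

Put $t=(\alpha,0,\Gamma,\Delta)$, and let $U$ be the finite set of terms reachable from $t$. Note that $(\beta,u^\eta)$ is a fact whenever $u\in U$ and $1\le\beta<\alpha$. The labellings that witness support of $F$ combine into a $t$-labelling ρ of $x$.

*Step 1: consistency.* We claim the following for every $\eta<\lambda$ and every node $y$: each $X\in\mathcal X(\rho(y)^\eta)$ meets $[\![D']\!]$ whenever $D'$ has level below α and is supported by $y$.

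We use induction on η. Write $\rho(y)=(\alpha,0,\Gamma_y,\Delta_y)$ and $X=X_0\cap[\![\Delta_y]\!]\cap Y$. The node $y$ supports $\Delta_y$. If $Y=K_\beta(\rho(y)^\xi)$ with $\xi<\eta$, then $y$ also supports $(\beta,\rho(y)^\xi)$, by induction.

Adding these facts to $D'$ gives a description of level below α that $y$ supports. It denotes $[\![D']\!]\cap[\![\Delta_y]\!]\cap Y$. Since $y$ supports $(\alpha,s)$ for each $s$ in the nonempty list $\Gamma_y$, this class meets $X_0$. The claim follows.

*Step 2: stabilization.* The classes $K_\beta(u^\eta)$ are $(\kappa+1)$-invariant and decrease as η grows. By the choice of λ there is an η with
$$K_\beta(u^\eta)=K_\beta(u^{\eta+1})=:Z_\beta(u)\qquad\text{for all }u\in U,\ 1\le\beta<\alpha .$$
For $X\in\mathcal X(u)$ and $1\le\gamma<\alpha$, the class $X\cap Z_\gamma(u)$ belongs to $\mathcal X(u^{\eta+1})$. Lemma 10(3) therefore gives
$$\mathrm{Pat}_\varepsilon(Z_\beta(u))\subseteq\mathrm{Pat}_\varepsilon(X\cap Z_\gamma(u))\qquad\text{for }\varepsilon<\beta<\alpha .\tag{2}$$
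The classes $Z_\beta(u)$ decrease as β grows. By Step 1, $Z_{\delta+1}(t)$ meets $[\![D]\!]$.

*Step 3: a model.* Define a Kripke model $G$. Its worlds are the triples $c=(u,\iota,\tau)$, where $u\in U$, $\iota+1<\alpha$, and τ is an $\approx_\iota$-class meeting $Z_{\iota+1}(u)$. The colour of $c$ is that of τ. Put $c\to(u',\iota',\tau')$ if $u\to u'$, $\iota\le\iota'$, and some member of $\tau\cap Z_{\iota'+1}(u)$ has a child in $\tau'$.

Fix γ with $1\le\gamma<\alpha$. For $c=(u,\iota,\tau)$ put
$$\gamma_c=\max(\gamma,\iota+1),\qquad V_c=\tau\cap Z_{\gamma_c}(u).$$
For every $X\in\mathcal X(u)$ we have
$$X\cap V_c\ne\emptyset,\qquad\mathrm{Pat}_\varepsilon(\mathrm{ch}(X\cap V_c))=\mathrm{Pat}_\varepsilon(\mathrm{ch}\,V_c)\quad\text{for }\varepsilon<\gamma_c .\tag{3}$$
The first part is (2) for the one-node pattern τ. For the second, we may assume $\varepsilon\ge\iota$ by Lemma 4(1). If a child of $N\in V_c$ realizes $p$, apply (2) to the pattern $[N]_\varepsilon[p]$.

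Let $N_c$ be the sum of a set of representatives of the $\approx_{\kappa+1}$-classes in $V_c$. Then $N_c\in V_c$ by Lemmas 4(3) and 10(2). Its children realize the same ε-patterns as $\mathrm{ch}(V_c)$, for all $\varepsilon\le\kappa$. The corresponding sum for $X\cap V_c$ lies in $X$, so (3) yields
$$N_c\in[X]_\gamma\qquad\text{for all }X\in\mathcal X(u).\tag{4}$$

Next we show that
$$\mathrm{Pat}_\varepsilon(\mathrm{ch}\,N_c)=\mathrm{Pat}_\varepsilon(\{N_{c'}:c\to c'\})\qquad\text{for }\varepsilon<\gamma .\tag{5}$$

For ⊆, let a child $N'$ of $N_c$ realize the ε-pattern $p$. Then $N'\in Z_{\gamma_c}(u')$ for some $u\to u'$. Put $\iota'=\max(\iota,\varepsilon)<\gamma_c$ and $c'=(u',\iota',[N']_{\iota'})$. This is a world, and $N_c$ witnesses $c\to c'$. Moreover $\gamma_{c'}=\gamma_c$, so $N'\in V_{c'}$. Hence $N_{c'}\approx_\varepsilon N'$, and the children of $N_{c'}$ realize all ε-patterns of children of $N'$. So $N_{c'}$ realizes $p$.

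For ⊇, let $N_0$ witness $c\to c'=(u',\iota',\tau')$. Applying (2) to the pattern $[N_0]_{\iota'}[\tau']$ gives some $N\in V_c$ with a child in $\tau'$. Since $\gamma_{c'}\ge\gamma_c$, we have $N_{c'}\in\tau'\cap Z_{\gamma_c}(u')$. Thus $N+\{N_{c'}\}$ lies in τ by Lemma 4(3), and in $Z_{\gamma_c}(u)$ by Lemma 10(2). So $N_{c'}\in\mathrm{ch}(V_c)$, which proves (5).

By (5) and Lemma 5, $G_c\approx_\gamma N_c$. The model $G$ does not depend on γ. So (4) gives $G_c\in[X]_\gamma$ for all $\gamma<\alpha$ and all $X\in\mathcal X(u)$. Labelling each world by its first component shows that $G_c\in K_\alpha(u)$. Taking $\gamma=\iota+1$ also shows that $G_c\in\tau$.

Finally take $c=(t,\delta,\tau)$, where τ meets $Z_{\delta+1}(t)\cap[\![D]\!]$. Then $G_c\in[\![D]\!]$ by Lemma 12. Projecting the labelling gives $G_c\in K_\alpha(s)$ for every $s$ in Γ. If Δ is nonempty, then $[\![\Delta]\!]$ belongs to $\mathcal X(t)$ and is $(\alpha-1)$-invariant, so it too contains $G_c$. ∎

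We can now satisfy any supported description while keeping control of the children.

**Lemma 17.** *Let $x$ support a description $D$. Let each child $y$ of $x$ support a finite set $E_y$ of facts, with only finitely many different sets occurring. Then there is an $M\in[\![D]\!]$ such that every child of $M$ lies in some $[\![E_y]\!]$, and every $[\![E_y]\!]$ contains a child of $M$.*

*Proof.* Let $D=(a,\Delta_0,\mathcal D)$. Enlarge $E_y$ by a member of $\mathcal D$ that $y$ supports. For each $(\alpha,t)\in\Delta_0$, also add a fact $(\alpha,t')$ with $t\to t'$ that $y$ supports. Still only finitely many sets occur.

Let $Y$ be a set of representatives of the $\approx_{\kappa+1}$-classes in $\bigcup_y[\![E_y]\!]$, and put $M=a[Y]$. By Lemmas 12 and 16, $Y$ meets each $[\![E_y]\!]$. It remains to check the root condition: $M\in[X]_\beta$ for $(\alpha,t)\in\Delta_0$, $X\in\mathcal X(t)$ and $\beta<\alpha$.

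Since $x$ supports $(\alpha,t)$, the class $X$ has a member of colour $a$. This settles $\beta=0$.

Let $\beta\ge1$. Split $E_y$ into the facts $E_y^+$ of level at least β and the remaining facts $E_y^-$. Put $s_y=(\kappa+2,0,\emptyset,E_y^+)$, so that $\mathcal X(s_y)=\{[\![E_y^+]\!]\}$.

Then $y$ supports $(\beta,s_y)$. To see this, combine the labellings for $E_y^+$. At each node they give a supported set of facts, one of which has level α. A description of level $\delta<\beta$ has $\delta+1<\alpha$, so Lemma 16 supplies the required nonempty intersection.

Consequently $x$ supports the description
$$D^*=\big(a,\ \emptyset,\ \{\{(\beta,s_y)\}\cup E_y^-:y\in\mathrm{ch}(x)\}\big),$$
whose level is at most β. Hence there is an $N\in X\cap[\![D^*]\!]$.

Each child $N'$ of $N$ lies in some $K_\beta(s_y)\cap[\![E_y^-]\!]$. Let $\varepsilon<\beta$ be at least every level in $E_y^-$. By Lemma 10(3), each ε-pattern of $N'$ is realized in $[\![E_y^+]\!]$. The realizing tree is $\approx_\varepsilon$-equivalent to $N'$, so it also lies in $[\![E_y^-]\!]$. With Lemma 4, this gives $\mathrm{Pat}_\varepsilon(\mathrm{ch}\,N)\subseteq\mathrm{Pat}_\varepsilon(Y)$ for all $\varepsilon<\beta$.

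Each $z\in Y$ lies in some $K_\alpha(t')$ with $t\to t'$. So we can choose $z^\circ\approx_\beta z$ in the class $X_{t'}$ of Lemma 10(1). The tree $N+\{z^\circ:z\in Y\}$ lies in $X$. For $\varepsilon<\beta$ its children realize exactly $\mathrm{Pat}_\varepsilon(Y)$, so it is $\approx_\beta$-equivalent to $M$. ∎

### 3.4 The Separating Formula

Let $d$ have source $q$. By (1) and the κ-invariance of Θ, we have $K_{\kappa+1}(d,1,S)\subseteq\Theta(q,1,\sigma)$ for all $\sigma\in S$. Since $\sigma\rhd_1\sigma$, it follows that
$$M\in K_{\kappa+1}(d,1,S)\ \Longrightarrow\ \mathrm{sig}(M,q)\text{ is undefined or lies outside }S.\tag{6}$$

**Lemma 18.** *A tree accepted from $q$ supports $(\kappa+1,(d,1,W))$ for some transition $d$ with source $q$.*

*Proof.* Fix a positional winning strategy for Eve in the acceptance game. At a winning position $v=(y,r)$, it chooses a transition $d_v$ and a relation $R_v$. Write $f(v,S)$ for the fact $(\kappa+1,(d_v,1,S))$.

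Call $(v,k,\sigma)$ a *failure* if $X(d_v,k,\sigma)$ is disjoint from $[\![D]\!]$ for some description $D$ supported by $y$. We make two observations.

(i) *If $y$ does not support $f(v,S)$, then a finite play following the strategy leads from $v$ to a failure $(w,k,\sigma)$ with $\sigma\in S$. Here $k$ is the largest priority met before $w$, or 1 if $w=v$.*

Follow the strategy, selecting one related state for each child. This assigns a position $w$ and a value $k$ to every node below $y$. The terms $(d_w,k,S)$ form a labelling, which must violate Definition 13 somewhere. The violating class is not $\mathbf T$, because supported descriptions are satisfiable by Lemma 17.

(ii) *Let $(v,k,\sigma)$ be a failure. Put $k'=\max(k,\Omega(r))$ and $S=\{\sigma'\in W:\sigma\rhd_{k'}\sigma'\}$. Then there is a $v'=(y',r')\in R_v$ such that $y'$ does not support $f(v',S)$.*

Note that $S$ is an initial segment. Suppose the assertion is false. Apply Lemma 17 to the description $D$ witnessing the failure, with
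$$E_{y'}=\{f((y',r'),S):(y',r')\in R_v\}.$$
By (6), $[\![E_{y'}]\!]\subseteq\Theta(r',k',\sigma)$ whenever $(y',r')\in R_v$. As $R_v$ is full, the resulting tree lies in $X(d_v,k,\sigma)\cap[\![D]\!]$. This is a contradiction.

Now suppose the lemma fails. Alternating (i) and (ii) gives an infinite play that follows the strategy, with failures $(v_i,k_i,\sigma^i)$ along it. For $i\ge1$ we have $\sigma^i\rhd_{k_i'}\sigma^{i+1}$, where $k_i'$ is the largest priority after $v_{i-1}$, up to and including $v_i$.

Eve wins this play, so $k=\limsup k_i'$ is even. The sequence $\sigma^i|k$ is then eventually non-increasing, and it decreases infinitely often. This is impossible. ∎

*Proof of Theorem 6.* (1)⇒(3). Suppose that no member of $\mathcal C_1$ is κ-bisimilar to a member of $\mathcal C_2$. We may assume $\kappa\ge1$. By Lemma 15, some $\theta\in L_\mu^c$ says that a tree supports $(\kappa+1,(d,1,W))$ for some transition $d$ with source $q_1$. By Lemma 18, θ holds throughout $\mathcal C_1$.

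Suppose a tree in $\mathcal C_2$ satisfies θ. By Lemma 18 again, it supports facts $(\kappa+1,(d_i,1,W))$ for $i=1,2$, where $d_i$ has source $q_i$. Lemma 16 gives a tree
$$M\in K_{\kappa+1}(d_1,1,W)\cap K_{\kappa+1}(d_2,1,W).$$
By (6), neither $\mathrm{sig}(M,q_1)$ nor $\mathrm{sig}(M,q_2)$ is defined. By Lemma 7, $[M]_\kappa$ contains members of both $\mathcal C_1$ and $\mathcal C_2$. These are κ-bisimilar by Lemma 4(4), a contradiction. So θ separates the two classes.

For the rest, (3) implies (2) because every formula of $ML_\infty$ is invariant under some $\sim_\alpha$. It trivially implies (4). It implies (5) by Proposition 1(1), taking $\alpha=\omega^2$. Each of (2) and (4) implies (1) by Proposition 1(1), and (5) implies (1) by definition. ∎

**Corollary 19.** *Over the class of all Kripke models:*

1. *A class is definable in both $L_\mu$ and $ML_\infty$ iff it is definable in $L_\mu^c$.*
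2. *For any $L\subseteq L_\mu$, the logic $L_\mu^c$ is at least as distinguishing as $L$ iff it is at least as expressive as $L$.*
3. *A bisimulation-invariant class is definable in both monadic second-order logic and $L_{\infty\omega}$ iff it is definable in WMSO.*

*Proof.* For (1) and (2), apply Theorem 6 to a formula and its negation, and use Proposition 1(1). Item (3) restates (1), since the bisimulation-invariant parts of the three logics are $L_\mu$ [11], $ML_\infty$ [1] and $L_\mu^c$ [2]. ∎

**Proposition 20.** *In Theorem 6(4), $\omega^2$ cannot be replaced by a smaller ordinal, even with one proposition letter.*

*Proof.* See Appendix D. ∎

**Discussion.** The equivalence of (1) and (5) in Theorem 6 is the conclusion that [23] obtains for compact classes. It holds here although even the class of all models fails to be $L_\mu^c$-compact. Likewise, Corollary 19(2) gives an agreement between distinguishing power and expressive power that [23] derives from compactness. Class bisimilarity itself cannot be added to the list in Theorem 6, as the example of well-foundedness shows.

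## 4 Application: Borel Separation of Regular Tree Languages

Our constructions rely on adding children freely, which is impossible in binary trees. We get around this by regarding a Kripke tree as a space of binary trees.

### 4.1 Resolutions

Fix a finite alphabet $A$. A *binary tree* is a map $\{0,1\}^*\to A$, and these maps carry the product topology. Choose proposition letters so that each colour determines a letter of $A$ and a direction in $\{0,1\}$, with every combination available. A Kripke tree is *total* if every node has children of both directions.

A *resolution* of a total tree $M$ is a map $r:\{0,1\}^*\to M$ that sends the empty word to the root, and $wi$ to a child of $r(w)$ of direction $i$. Reading off the letters gives a binary tree $T_r$.

The resolutions form a nonempty closed subset of a countable power of a discrete space. This space is completely metrizable, and $r\mapsto T_r$ is continuous. A *partial resolution* $e$ is the restriction of a resolution to the words of length at most some $n$. The sets $[e]$ of resolutions extending $e$ form a base.

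Say that $e$ *forces* a set $H$ of binary trees if $\{r\in[e]:T_r\in H\}$ is comeagre in $[e]$. Partial resolutions $e,e'$ of two total trees are *α-alike* if they have the same domain and $e(w)\sim_\alpha e'(w)$ for all $w$.

**Lemma 21.** *For every Borel set $H$ there is an ordinal α such that α-alike partial resolutions agree on whether they force $H$.*

*Proof.* If $e$ and $e'$ are $(\alpha+\omega)$-alike, then every partial resolution extending one is α-alike to an extension of the other. We use this in an induction on $H$.

A set $\{T:T(w)=a\}$ is forced by $e$ iff all resolutions in $[e]$ yield members of it. So $\alpha=\omega$ works for such a set.

A countable intersection is forced iff each of its members is forced. Here we take the supremum of the ordinals.

Finally, the preimage of $H$ has the Baire property. So $e$ forces the complement of $H$ iff no extension of $e$ forces $H$ (cf. [13, §8]). If α works for $H$, then $\alpha+\omega$ works for its complement. ∎

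### 4.2 Borel and Weak Separators

**Theorem 22.** *Two regular languages of infinite binary trees are separated by a Borel set iff they are separated by a WMSO-definable language.*

*Proof.* WMSO-definable languages are Borel, since each quantifier ranges over countably many values.

Conversely, let $H$ be Borel with $L_1\subseteq H$ and $L_2\cap H=\emptyset$. Let $\mathcal C_i$ consist of the models whose unravelling is total and has $T_r\in L_i$ for all resolutions $r$.

These classes are definable in $L_\mu$. Totality clearly is. Take a nondeterministic parity automaton for the complement of $L_i$, and read each transition $(q,a,q',q'')$ as
$$a\wedge\Diamond(\mathrm{dir}_0\wedge q')\wedge\Diamond(\mathrm{dir}_1\wedge q'').$$
A winning strategy for the resulting alternating automaton is a resolution together with an accepting run on it. So the corresponding formula of $L_\mu$ says that $T_r\notin L_i$ for some $r$, and we take its negation.

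In a tree of $\mathcal C_1$, the partial resolution consisting of the root forces $H$. In a tree of $\mathcal C_2$ it does not, by the Baire category theorem. By Lemma 21, condition (3) of Theorem 6 fails. Hence some $\theta\in L_\mu^c$ separates $\mathcal C_1$ from $\mathcal C_2$.

A binary tree, viewed as a total Kripke tree, has exactly one resolution. It therefore belongs to $\mathcal C_i$ iff it belongs to $L_i$. So θ separates $L_1$ from $L_2$, and θ translates into WMSO [2]. ∎

In particular, regular languages that have a Borel separator have a regular separator of finite Borel rank. Complementary languages give the special case that a Borel regular language is WMSO-definable.

## 5 Conclusion and Future Work

We have shown that, for $L_\mu$-definable classes of Kripke models, infinitary modal logic separates no more than the continuous μ-calculus. Inseparability is witnessed by a single pair of $L_\mu^c$-equivalent models. The lifting of model equivalence to classes thus remains exact in a setting without compactness.

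The finite sets used in Lemma 15 come from a well-quasi-order, so the proof gives neither a bound on the size of a separator nor a decision procedure. It would be interesting to know whether a separator of Borel rank $n$ can always be replaced by a regular one of the same rank, and whether Theorem 6 has an analogue for guarded fixpoint logic.

# Appendix

## A Proof of Lemma 10

First, (1) for $t$ implies (2) for $t$. The condition on children is clear. For the root condition, fix $X$ and $\beta<\alpha$. Replace each tree involved by an $\approx_\beta$-equivalent member of $X$, or of $X_{t'}$ in the case of a new child. Then apply (1) and Lemma 4(3).

We prove (1) along the recursion of Definition 9. For the class $\mathbf T$ of an atomic term, take $X_{t'}=\mathbf T$. The class $X(d,k,\sigma)$ is closed under sums, since a union of full relations is full. For $t'=(d',k_d,S)$ take $X_{t'}=X(d',k_d,\sigma)$. By inclusion (1) of Section 3.1, adding such children keeps the relation full.

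For a compound term, each factor of $X_0\cap[\![\Delta]\!]\cap Y$ is closed under sums by induction. Given $t\to t'=(\alpha,\eta,\Gamma',\Delta')$, obtain $X_{t'}$ as follows. Replace $X_0\in\mathcal X(s)$ by $(X_0)_{s'}$, where $s'$ is the entry of $\Gamma'$ corresponding to $s$. Replace Δ by $\Delta'$, and $K_\beta(t^\xi)$ by $K_\beta(t'^\xi)$. Factors $\mathbf T$ stay as they are. By induction, adding children from these classes preserves each factor.

For (3), we use induction on the pattern, for all terms at once. Let $M\in K_\alpha(t)$ realize $\tau[p_1,\dots,p_n]$ through children $M_i\in K_\alpha(t_i)$, where $t\to t_i$. By induction some $N_i\in X_{t_i}$ realizes $p_i$, and so $N_i\approx_\beta M_i$. Choose $N\in X$ with $N\approx_\beta M$. Then $N+\{N_1,\dots,N_n\}$ lies in $X$ and is $\approx_\beta$-equivalent to $M$. It realizes the pattern. ∎

## B Proof of Lemma 12

Level 0 is immediate. Let $\delta\ge1$, and let $Z$ be a finite union of finite intersections of classes $K_\gamma(t)$ with $\gamma\le\delta$. We claim that every $M\notin Z$ realizes a β-pattern, for some $\beta<\delta$, that no member of $Z$ realizes.

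Suppose $M\notin K_\gamma(t)$. Only finitely many terms are available at each node. By compactness of the space of assignments of these terms to nodes, there are a finite subtree containing the root and a $\beta<\gamma$ with the following property: no $t$-labelling of the subtree meets the conditions of Definition 9 for this β, evaluated in $M$.

Label each node of the subtree by its $\approx_\beta$-class in $M$. No member of $K_\gamma(t)$ realizes this pattern, since its labelling could be pulled back.

Do this for one failing factor of each intersection. The union of the subtrees, labelled at the largest β used, proves the claim. For the empty union, any 0-pattern of $M$ will do.

By the claim and Lemma 4(2), $Z$ is δ-invariant. By the claim and Definition 3, so is the class of trees all of whose children lie in $Z$. Both assertions follow. ∎

## C Proof of Lemma 14

*The order.* Define ⊑ and ⪯ on terms by simultaneous recursion.

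* $(d,k,S)\sqsubseteq(d,k,S')$ if $S\subseteq S'$.
* $(\alpha,\eta,\Gamma,\Delta)\sqsubseteq(\alpha',\eta',\Gamma',\Delta')$ if $\alpha\le\alpha'$, $\eta\le\eta'$, each entry of Γ is ⪯ some entry of $\Gamma'$, and each entry of Δ is ⪯ some entry of $\Delta'$. For facts, $(\gamma,s)\preceq(\gamma',s')$ means $\gamma\le\gamma'$ and $s\preceq s'$.
* $t\preceq u$ if $t\sqsubseteq u_0$ for some subterm $u_0$ of $u$, possibly $u$ itself.

An induction shows that if $t\preceq u$, then every subterm of $t$ is $\preceq u$. A second induction then shows that both relations are quasi-orders.

Both are also simulations, again by induction. That is, if $t\preceq u$ and $u\to u'$, then $t\to t'$ for some $t'\preceq u'$, and likewise for ⊑. So every $u$-labelling yields a $t$-labelling that lies pointwise below it.

*Monotonicity.* We claim that
$$t\preceq u,\ \ X\in\mathcal X(t),\ \ \beta<\ell(u)\quad\Longrightarrow\quad X'\subseteq[X]_\beta\ \text{ for some }X'\in\mathcal X(u).\tag{7}$$
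By transferring labellings, (7) for all $u$ of a given size implies $K_\gamma(u)\subseteq K_\gamma(t)$ for levels $\gamma\le\ell(u)$. We prove (7) by induction on the size of $u$. For atomic $u$ we have $\mathcal X(t)\subseteq\mathcal X(u)$. So let $u=(\alpha',\eta',\Gamma',\Delta')$. There are three cases.

Suppose $t\preceq s$ for some $s$ in $\Gamma'$. Then $\beta<\alpha'\le\ell(s)$, so some $X''\in\mathcal X(s)$ is contained in $[X]_\beta$. Take $X'=X''\cap[\![\Delta']\!]$.

Suppose $t\preceq s$ for some $(\gamma,s)$ in $\Delta'$. Then $\beta<\gamma\le\ell(s)$, so again such an $X''$ exists. Take $X'=[\![\Delta']\!]$. This class is contained in $K_\gamma(s)\subseteq[X'']_\beta\subseteq[X]_\beta$.

Otherwise $t=(\alpha,\eta,\Gamma,\Delta)\sqsubseteq u$. For these pairs we prove the conclusion for all $\beta<\alpha'$, by a subsidiary induction on η. Write $X=X_0\cap[\![\Delta]\!]\cap Y$. Increasing β below $\alpha'$ only strengthens the conclusion. So by Lemma 12 we may assume that $[\![\Delta]\!]$ and $Y$ are β-invariant.

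The main induction gives $[\![\Delta']\!]\subseteq[\![\Delta]\!]$. Since the entries of $\Gamma'$ have $\ell\ge\alpha'$, it also gives a class $X_0'\subseteq[X_0]_\beta$ that is $\mathbf T$ or belongs to the family of an entry of $\Gamma'$.

If $Y=\mathbf T$, put $Y'=\mathbf T$. If $Y=K_\delta(t^\xi)$, put $Y'=K_\delta(u^\xi)$. Then $Y'\subseteq Y$, by the subsidiary induction and the transfer of labellings along $t^\xi\sqsubseteq u^\xi$. Hence
$$X_0'\cap[\![\Delta']\!]\cap Y'\ \subseteq\ [X_0]_\beta\cap[\![\Delta]\!]\cap Y\ =\ [X]_\beta .$$
The class on the left belongs to $\mathcal X(u)$. This proves (7).

Now let $(\gamma,t)\preceq(\gamma',u)$ be facts, and let a tree support the second. Transfer its labelling. If $D$ has level $\beta<\gamma$ and $[\![D]\!]$ meets some $X'\subseteq[X]_\beta$, then $[\![D]\!]$ meets $X$ by Lemma 12. So by (7) the tree supports the first fact.

*Better-quasi-ordering.* An *array* is a map $h$ from the infinite subsets $I$ of some infinite $A\subseteq\mathbb N$ into a quasi-order, with countable range and Borel fibres. Put $I^+=I\setminus\{\min I\}$. The array is *bad* if $h(I)\not\le h(I^+)$ for all $I$. A quasi-order with no bad array is a *better-quasi-order* (bqo), and every bqo is a well-quasi-order. We use two classical results (see [18]).

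* *Galvin–Prikry.* An array with finite range becomes constant after shrinking $A$.
* *Nash-Williams' minimal bad array lemma.* Let $<'$ be a well-founded strict partial order contained in ≤. If there is a bad array, then there is a bad array $h$ such that no bad array $g$, over an infinite subset of its set $A$, has $g(I)<'h(I)$ everywhere.

By the first, any array $h$ into a well-order satisfies $h(I)\le h(I^+)$ everywhere after shrinking. The alternative would give an infinite descending sequence.

Suppose the terms are not bqo under ⪯. Take a bad array $h$ that is minimal for the proper subterm relation. After shrinking, either all its values are atomic with the same $d$ and $k$, or all are compound. The first case is impossible, since the initial segments of $W$ are well-ordered by inclusion.

In the second case we may assume that α and η do not decrease from $I$ to $I^+$. So one of the two lists of $h(I)$ has an entry that is below no entry of the corresponding list of $h(I^+)$. We may assume that it is the same list for all $I$. Let $g(I)$ be the first such entry. Then $g$ is a bad array.

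If its values are facts, shrink until their levels do not decrease, and pass to their terms. In either case we obtain a bad array of proper subterms, contradicting minimality. So the terms are bqo.

The same shrinking of levels shows that the facts are bqo. For finite sets of facts, put $\Delta\le\Delta'$ if each member of Δ is ⪯ some member of $\Delta'$. The same choice of entries shows that this is a bqo.

Finally, put $\mathcal D\le\mathcal D'$ if each member of $\mathcal D'$ lies above some member of $\mathcal D$. Suppose $\mathcal D_i\not\le\mathcal D_j$ for all $i<j$. Choose $\Delta_{ij}\in\mathcal D_j$ above no member of $\mathcal D_i$. Sending $I$ to $\Delta_{ij}$, where $i<j$ are its two least elements, gives a bad array. So this order is a well-quasi-order.

Order descriptions componentwise, with equality on colours. A finite product of well-quasi-orders is a well-quasi-order. By the monotonicity established above, support passes from larger descriptions to smaller ones. ∎

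## D Proof of Proposition 20

It suffices to find formulas $\theta_k\in L_\mu^c$ that are not invariant under $\sim_{\omega\cdot k}$. The classes defined by $\theta_k$ and $\neg\theta_k$ are then separable, but contain $(\omega\cdot k)$-bisimilar models.

Take $\theta_0=\Diamond\top$. Suppose $M\models\theta_k$, $N\not\models\theta_k$ and $M\sim_{\omega\cdot k}N$. Let $T_\infty$ be an infinite path of $\neg p$-nodes, each with an additional $p$-child whose only child is $N$. Obtain $T_n$ by replacing the copy of $N$ at the $n$-th node by $M$. Then $T_n\sim_{\omega\cdot k+n}T_\infty$. The formula
$$\chi=\mu x.\big(\Diamond(p\wedge\Diamond\theta_k)\vee\Diamond(\neg p\wedge x)\big)$$
holds in every $T_n$ and fails in $T_\infty$.

For any colour $a$, the trees $a[\{T_n:n<\omega\}]$ and $a[\{T_n:n<\omega\}\cup\{T_\infty\}]$ are $\omega\cdot(k+1)$-bisimilar. They are distinguished by $\theta_{k+1}=\Box\chi$. ∎
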